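\documentclass[conference,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of High-Temperature Fast Mixing for the Non-metric Data Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etesami showed that the Glauber dynamics for the non-metric data placement problem with $n$ unit caches and $k\le n$ resources mix in $O(n\ln\frac{n}{\epsilon})$ steps when the inverse temperature satisfies $\beta\le\frac{k}{6nu}$, where $u<\infty$ is the largest cost of a player. We give a short, self-contained proof with a smaller constant. The gains that a player can obtain from the $k$ resources add up to at most $2u$. In this range of $\beta$, its update distribution therefore barely depends on the other players, and a direct coupling finishes the proof. A separate induction extends the $O(n\ln\frac{n}{\epsilon})$ bound to $\beta\le\frac{1}{4u}$ for all $n$ and $k$.
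\end{abstract}

\begin{IEEEkeywords}
Data placement; Glauber dynamics; mixing time; coupling; potential games.
\end{IEEEkeywords}

\section{Introduction}

In a network of servers with limited storage, each server keeps some of the data and fetches the rest from its peers. The data placement problem asks for the cache contents that make the total cost of storing and fetching as small as possible. For access costs that need not be metric, Etesami \cite{etesami2022} (see also \cite{etesami2024}) proposed a distributed algorithm in which the servers play a potential game and revise their caches by Glauber dynamics. The main convergence result \cite[Theorem 2]{etesami2022} concerns $n$ unit caches and $k\le n$ resources. It bounds the mixing time by $O(n\ln\frac n\epsilon)$ whenever $\beta\le\frac{k}{6nu}$, where $\beta$ is the inverse temperature and $u<\infty$ is the largest cost of a player. Our purpose is to give a simpler proof of this theorem.

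\subsection{Related Work}

For general potential games, Auletta et al.\ \cite[Theorem 3.6]{auletta} proved $O(n\ln n)$ mixing when $\beta\le c/(n\,\delta\Phi)$, where $c<1$ is a constant and $\delta\Phi$ is the largest change in potential that one player can cause. In the data placement game $\delta\Phi$ can equal $u$, so this range is too small by a factor of order $k$. Rebeschini and Karbasi \cite{rebeschini} and Gotovos et al.\ \cite{gotovos} gave fast mixing conditions for related models with binary variables, including facility location.

The proof in \cite{etesami2022} gains the factor $k$ through path coupling \cite{bubley}. It takes two profiles that differ at one player, so that only two resources are affected. It then computes the change in another player's cost in three cases, derives an exact formula for the distance between the two update distributions, and bounds three terms by the mean value theorem. Finally, it passes to arbitrary profiles along paths.

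We obtain the factor $k$ from a different fact: the gains of a player from \emph{all} the resources sum to at most $2u$. This lets us compare any two profiles by one application of $e^s\ge1+s$, so the cases, the exact formula and the paths are not needed. The cost identity behind this fact is implicit in \cite[proof of Lemma 2]{etesami2022}, and we derive it below. The coupling is the standard one \cite{levin}, and the use of update distributions that are close over all profiles is in the spirit of the high-noise condition of H\"aggstr\"om and Steif \cite{haggstrom}.

Section \ref{sec:short} contains the whole proof. Section \ref{sec:wide} is a supplement that widens the range to $\beta\le\frac1{4u}$. It rests on the principle that a constraint involving many variables seldom transmits a disagreement, which is familiar from work on hypergraph independent sets \cite{bordewich,hermon}. The auction result of \cite{etesami2022} is independent of the mixing theorem and is discussed briefly in Appendix I.

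\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, $S-i=S\setminus\{i\}$ and $(a)^+=\max\{a,0\}$. The vector $(o,x_{-i})$ is $x$ with its $i$th coordinate replaced by $o$. For distributions on a finite set, $\|\mu-\nu\|_{TV}=\sum_a(\mu(a)-\nu(a))^+$. Any random variables $M\sim\mu$ and $N\sim\nu$ satisfy $\mathbb P(M\ne N)\ge\|\mu-\nu\|_{TV}$. Equality holds for an \emph{optimal coupling}, in which $\mathbb P(M=N=a)=\min\{\mu(a),\nu(a)\}$ for every $a$ \cite[Proposition 4.7]{levin}. For a chain with transition matrix $P$ and stationary distribution $\pi$, and for $\epsilon\in(0,1)$, the mixing time $t_{\rm mix}(\epsilon)$ is the least $t$ with $\sup_\mu\|\mu P^t-\pi\|_{TV}<\epsilon$.

\section{Problem Formulation}

We use the model of \cite{etesami2022}. Each of $n$ players stores one of $k$ resources. The input consists of access costs $c_{ij}=c_{ji}\ge0$, demands $w_j^\ell\ge0$ and placement costs $f_i^\ell\ge0$. For a profile $x\in[k]^n$, let $X^\ell=\{i:x_i=\ell\}$, and let $d(j,S)=\min_{i\in S}c_{ij}$. The cost of player $i$ and the largest cost are
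\[
c_i(x)=f_i^{x_i}+\sum_{j,\ell}w_j^\ell\big(d(j,X^\ell)-c_{ij}\big)^+,
\qquad u=\max_{i,x}c_i(x).
\]
Fix $\beta\ge0$. One step of the Glauber dynamics picks a uniformly random player $i$ and redraws its resource from the distribution
\[
p_i(o\mid x)=\frac{e^{-\beta c_i(o,x_{-i})}}{\sum_{\ell\in[k]}e^{-\beta c_i(\ell,x_{-i})}},\qquad o\in[k].
\]

Two conventions are left implicit in \cite{etesami2022}. First, finite costs require a finite charge for a resource that nobody holds. We set $d(j,\emptyset)=D_j$, where $D_j\ge\max_ic_{ij}$ is an arbitrary finite penalty. Second, the placement problem is feasible only if $k\le n$, since every resource must be stored somewhere; see also Remark \ref{rem:k}. We assume $k\ge2$, because for $k=1$ there is only one profile.

The chain is irreducible, so it has a unique stationary distribution $\pi$. It is shown in \cite{etesami2022} that $\pi\propto e^{-\beta\Phi}$, where $\Phi(x)=\sum_{j,\ell}w_j^\ell d(j,X^\ell)+\sum_if_i^{x_i}$ is the objective of the placement problem. We will not need this formula.

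\section{A Short Proof of Fast Mixing for the Glauber Dynamics}\label{sec:short}

We first bound how much an update can depend on the current profile.

\begin{lemma}\label{lem:tv}
For every player $i$ and any two profiles $x,y$,
\[
\|p_i(\cdot\mid x)-p_i(\cdot\mid y)\|_{TV}\le\frac{2\beta u\,e^{\beta u}}{k}.
\]
\end{lemma}

\begin{proof}
Define the \emph{gain} of player $i$ from resource $\ell$ by $g_i^\ell(x)=\sum_jw_j^\ell\big(d(j,X^\ell-i)-c_{ij}\big)^+\ge0$. When $i$ holds $o$, every $j$ is within distance $c_{ij}$ of a copy of $o$, so the terms with $\ell=o$ vanish from the cost of $i$. Hence
\begin{equation}\label{eq:cost}
c_i(o,x_{-i})=f_i^o+\sum_{\ell\ne o}g_i^\ell(x).
\end{equation}
Adding \eqref{eq:cost} for $o=1$ and $o=2$ gives $\sum_\ell g_i^\ell(x)\le2u$.

By \eqref{eq:cost}, $p_i(o\mid x)$ is proportional, as a function of $o$, to $e^{\beta(g_i^o(x)-f_i^o)}$. Thus
\[
p_i(o\mid y)=C\,p_i(o\mid x)\,e^{\beta(g_i^o(y)-g_i^o(x))}
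\]
for some $C>0$ that does not depend on $o$. Exchanging $x$ and $y$ inverts $C$, so we may assume $C\ge1$. Then $e^s\ge1+s$ gives
\[
p_i(o\mid x)-p_i(o\mid y)\le\beta\,p_i(o\mid x)\big(g_i^o(x)-g_i^o(y)\big).
\]
All costs lie in $[0,u]$, so $p_i(o\mid x)\le e^{\beta u}/k$. Summing positive parts, we get
\begin{equation}\label{eq:tv}
\|p_i(\cdot\mid x)-p_i(\cdot\mid y)\|_{TV}\le\frac{\beta e^{\beta u}}{k}\sum_o\big(g_i^o(x)-g_i^o(y)\big)^+,
\end{equation}
and the last sum is at most $\sum_og_i^o(x)\le2u$.
\end{proof}

The next statement is \cite[Theorem 2]{etesami2022}, with the constant $\frac53$ in place of the $7$ obtained there.

\begin{theorem}\label{thm:main}
If $k\le n$ and $\beta u\le\frac{k}{6n}$, then $t_{\rm mix}(\epsilon)\le\big\lceil\frac53\,n\ln\frac n\epsilon\big\rceil$.
\end{theorem}

\begin{proof}
Run two copies $Z_t,Z'_t$ of the dynamics, started from an arbitrary distribution $\mu$ and from $\pi$. At each step, pick the same player in both copies and couple its two draws optimally. Let $\rho_t$ be the number of players at which $Z_t$ and $Z'_t$ differ.

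If $\rho_t=0$, the draws agree. If $\rho_t\ge1$, Lemma \ref{lem:tv} shows that they differ with probability at most $\frac{e^{1/6}}{3n}\le\frac{2}{5n}\rho_t$. Each existing disagreement is left untouched with probability $1-\frac1n$. Therefore
\[
\mathbb E[\rho_{t+1}]\le\Big(1-\frac1n+\frac{2}{5n}\Big)\mathbb E[\rho_t].
\]
Since $Z'_t\sim\pi$ and $\rho_0\le n$, for $t\ge1$ we obtain
\[
\|\mu P^t-\pi\|_{TV}\le\mathbb P(\rho_t\ge1)\le\mathbb E[\rho_t]\le n\Big(1-\frac3{5n}\Big)^t<ne^{-3t/(5n)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:k}
As $e/3<1$, the same proof gives $O(n\ln\frac n\epsilon)$ for all $k\le6n$. The numerical estimate in \cite{etesami2022} also needs $k/n$ to be bounded, and some restriction on $k$ is necessary. Take $n=2$, $k\ge3$, $c_{ij}=f_i^\ell=0$, $D_j=1$ and $w_1^1=w_1^2=1$, with all other demands zero. Then $u=2$. For $\beta=\frac{k}{6nu}=\frac k{24}$, a step leaves the profile $(1,2)$ with probability at most $ke^{-k/24}$, while $\pi(1,2)\le\frac12$ by symmetry. Hence $t_{\rm mix}(\frac14)\ge e^{k/24}/(4k)$.
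\end{remark}

\section{Fast Mixing for a Wider Range of Temperatures}\label{sec:wide}

The factor $k/n$ in Theorem \ref{thm:main} can be removed. We keep the same coupling, but now track whether the two copies agree on the presence of a given resource in a given set of players.

\begin{theorem}\label{thm:wide}
For any $n$ and $k$, if $\theta:=2\beta u\,e^{2\beta u}<1$, then $t_{\rm mix}(\epsilon)\le\big\lceil\frac{n}{1-\theta}\ln\frac n\epsilon\big\rceil$. In particular, $t_{\rm mix}(\epsilon)\le\lceil6n\ln\frac n\epsilon\rceil$ whenever $\beta u\le\frac14$.
\end{theorem}

\begin{proof}
Put $\kappa=e^{-\beta u}/k$, $\lambda=1-\frac{1-\theta}{n}$ and $h(b)=\sum_{r=0}^{b-1}(1-\kappa)^r$, so that $h(b)\le\min\{b,1/\kappa\}$. For $\ell\in[k]$ and $B\subseteq[n]$, let $E_t(\ell,B)$ be the event that $B$ contains a holder of $\ell$ in exactly one of $Z_t$ and $Z'_t$. We show by induction on $t$ that
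\begin{equation}\label{eq:ind}
\mathbb P\big(E_t(\ell,B)\big)\le h(|B|)\,\lambda^t\qquad\text{for all }\ell,B.
\end{equation}
The event is empty if $B=\emptyset$, and $h(|B|)\ge1$ otherwise, so \eqref{eq:ind} holds for $t=0$. Assume that it holds at time $t$.

Fix a player $i$ and let $B_{j,r}=\{m\ne i:c_{mj}\le r\}$. For $r<D_j$, we have $d(j,X^\ell-i)>r$ exactly when $X^\ell\cap B_{j,r}=\emptyset$. Thus
\[
g_i^\ell(x)=\sum_jw_j^\ell\int_{c_{ij}}^{D_j}\mathbf 1\{X^\ell\cap B_{j,r}=\emptyset\}\,dr.
\]
The indicator differs between $Z_t$ and $Z'_t$ precisely on $E_t(\ell,B_{j,r})$, so \eqref{eq:ind} gives
\[
\sum_\ell\mathbb E\big|g_i^\ell(Z_t)-g_i^\ell(Z'_t)\big|\le\frac{\lambda^t}{\kappa}\sum_{j,\ell}w_j^\ell(D_j-c_{ij})\le\frac{2u\lambda^t}{\kappa}.
\]
Here the sum over $j,\ell$ is at most $c_i(1,\ldots,1)+c_i(2,\ldots,2)$, because each resource is absent from at least one of these two profiles. With absolute values in place of positive parts, \eqref{eq:tv} holds for either order of $x$ and $y$. Hence
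\begin{equation}\label{eq:differ}
\mathbb P(\text{the draws at step }t+1\text{ differ}\mid i\text{ is picked})\le\frac{\beta e^{\beta u}}{k}\cdot\frac{2u\lambda^t}{\kappa}=\theta\lambda^t.
\end{equation}

Now let $|B|=b\ge1$. If the picked player $i$ is outside $B$, then $E_{t+1}(\ell,B)$ occurs exactly when $E_t(\ell,B)$ does. If $i\in B$, then $E_{t+1}(\ell,B)$ requires either that the draws differ, or that $E_t(\ell,B-i)$ occurs and the draws agree on a resource other than $\ell$. Every update probability is at least $\kappa$, so both draws equal $\ell$ with probability at least $\kappa$, whatever the current profiles. Using $(1-\kappa)h(b-1)=h(b)-1$ and then $h(b)\le b$, we get
\begin{align*}
\mathbb P\big(E_{t+1}(\ell,B)\big)&\le\Big(1-\frac bn\Big)h(b)\lambda^t+\frac bn\big(\theta+(1-\kappa)h(b-1)\big)\lambda^t\\
&=\Big(h(b)-\frac{(1-\theta)b}{n}\Big)\lambda^t\le h(b)\lambda^{t+1}.
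\end{align*}
This proves \eqref{eq:ind}, and with it \eqref{eq:differ}, for every $t$.

It follows that $\mathbb E[\rho_{t+1}]\le(1-\frac1n)\mathbb E[\rho_t]+\theta\lambda^t$, and so $\mathbb E[\rho_t]\le n\lambda^t$ by induction. We conclude as in Theorem \ref{thm:main}. Finally, $\beta u\le\frac14$ gives $\theta\le\frac{\sqrt e}{2}<\frac56$.
\end{proof}

\section{Conclusions}

The mixing theorem of \cite{etesami2022} follows from a bound on the total gain of a player and a direct coupling. Following the same coupling on sets of players gives $O(n\ln\frac n\epsilon)$ mixing whenever $\beta u\le\frac14$. Both results concern high temperature. They do not bound the mixing time at the large values of $\beta$ that are needed in general for $\pi$ to concentrate on optimal placements.

\section*{Appendix I}

For zero placement costs, \cite[Theorem 3]{etesami2022} states an approximation factor $\frac1{1-\gamma}\ge1$ for an auction, where $\gamma\in[0,1)$ is determined by an optimal dual solution. Resource $\ell$ chooses fees $b_j^\ell\ge0$ and bids $\sum_jw_j^\ell(b_j^\ell-c_{ij})^+$ for cache $i$. If it wins the set $S$ of caches, its utility is
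\[
U_\ell(b^\ell,S)=\sum_jw_j^\ell\Big(b_j^\ell-\sum_{i\in S}(b_j^\ell-c_{ij})^+\Big).
\]
Step III of the proof in \cite{etesami2022} uses two properties of the outcome $(b,x)$: (a) each cache goes to a highest bidder, and (b) each $b^\ell$ maximizes $U_\ell(\cdot,X^\ell)$. Taken as hypotheses, they give the guarantee directly, with factor $1$. In this appendix, $d(j,\emptyset)=\infty$ and $0\cdot\infty=0$.

\begin{proposition}
If the placement costs are zero and $(b,x)$ satisfies (a) and (b), then $x$ minimizes $\Phi$.
\end{proposition}

\begin{proof}
We have $\sup_{s\ge0}\big(s-\sum_{i\in S}(s-c_{ij})^+\big)=d(j,S)$. Hence, for any profile $y$ with holder sets $Y^\ell$, the supremum of the total utility over all fees is $\Phi(y)$. Applying (b) and then (a),
\[
\Phi(x)=\sum_\ell U_\ell(b^\ell,X^\ell)\le\sum_\ell U_\ell(b^\ell,Y^\ell)\le\Phi(y).\qedhere
\]
\end{proof}

Such an outcome need not exist. Take $n=4$, $k=3$ and unit demands, with $c_{ij}=1$ if $|i-j|=2$ and $c_{ij}=0$ otherwise. A highest bid is at least the average of the three bids, so (a) makes the total utility at most $0$. Under (b), that total equals $\Phi(x)$. But $\Phi(x)=0$ would require any three of the four players to hold distinct resources, which is impossible.

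\begin{thebibliography}{10}

\bibitem{etesami2022}
S.~R. Etesami, ``Distributed computation for the non-metric data placement problem using Glauber dynamics and auctions,'' arXiv:2210.07461, 2022.

\bibitem{etesami2024}
S.~R. Etesami, ``Distributed data placement and content delivery in web caches with non-metric access costs,'' in \emph{Proceedings of the ACM Web Conference}, 2024, doi:10.1145/3589334.3645654.

\bibitem{auletta}
V.~Auletta, D.~Ferraioli, F.~Pasquale, P.~Penna, and G.~Persiano, ``Convergence to equilibrium of logit dynamics for strategic games,'' arXiv:1212.1884, 2012.

\bibitem{rebeschini}
P.~Rebeschini and A.~Karbasi, ``Fast mixing for discrete point processes,'' in \emph{Proceedings of the 28th Conference on Learning Theory}, 2015, arXiv:1506.02194.

\bibitem{gotovos}
A.~Gotovos, S.~H. Hassani, and A.~Krause, ``Sampling from probabilistic submodular models,'' in \emph{Advances in Neural Information Processing Systems 28}, 2015.

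\bibitem{bubley}
R.~Bubley and M.~Dyer, ``Path coupling: A technique for proving rapid mixing in Markov chains,'' in \emph{Proceedings of the 38th Annual Symposium on Foundations of Computer Science}, 1997, pp. 223--231.

\bibitem{levin}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.

\bibitem{haggstrom}
O.~H\"aggstr\"om and J.~E. Steif, ``Propp--Wilson algorithms and finitary codings for high noise Markov random fields,'' \emph{Combinatorics, Probability and Computing}, vol.~9, pp. 425--439, 2000.

\bibitem{bordewich}
M.~Bordewich, M.~Dyer, and M.~Karpinski, ``Path coupling using stopping times and counting independent sets and colorings in hypergraphs,'' \emph{Random Structures \& Algorithms}, vol.~32, pp. 375--399, 2008.

\bibitem{hermon}
J.~Hermon, A.~Sly, and Y.~Zhang, ``Rapid mixing of hypergraph independent set,'' arXiv:1610.07999, 2016.

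\end{thebibliography}

\end{document}
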